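\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\St}{\mathcal S}
\newcommand{\GS}{\mathcal G}

\title{A short proof of the error estimate for the semi-implicit scheme of high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luo, Zhang, Zhang, Zhang and Zheng that the semi-implicit scheme of high-index saddle dynamics is first-order accurate. The hypotheses are unchanged: global Lipschitz and linear growth conditions, a finite time interval, and a small step size. The original proof rests on a second-order bound for the Gram--Schmidt correction, obtained from inner product expansions and a coupled induction. We show that this bound is not needed. The Gram--Schmidt map is smooth and fixes orthonormal frames. Hence, by Taylor's formula, the scheme is a perturbed Euler method for a certain differential equation, and by the chain rule the saddle dynamics solves that equation. The step size restriction is explicit, and the error constant does not depend on the dimension of the state space. The bound for the correction follows as a corollary.
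\end{abstract}

\noindent\textbf{Keywords:} saddle point; saddle dynamics; semi-implicit scheme; Gram--Schmidt orthonormalization; error estimate.

\section{Introduction}
The saddle points of an energy function and their connections form its solution landscape \cite{YinPRL,YinSCM}. High-index saddle dynamics (HiSD), introduced in \cite{YinSISC}, locates a saddle point of prescribed Morse index $k$ by evolving a position together with $k$ orthonormal directions. The saddle point that is reached depends on the path that is followed, so one wants a discretization to stay close to the continuous trajectory. The nonstandard part of the error analysis is the Gram--Schmidt procedure, which restores orthonormality at each step.

First-order accuracy of the explicit Euler scheme was proved in \cite{Z3}. Luo, Zhang, Zhang, Zhang and Zheng \cite{Luo} proved it for a semi-implicit scheme, in which each new direction is computed from those already orthonormalized in the same step. Their central estimate is that orthonormalization moves each direction by $O(\tau^2)$, where $\tau$ is the step size. They bound the inner products of the predicted directions in terms of these corrections, bound the corrections in terms of the inner products, and close the circle by a simultaneous induction \cite[Lemmas 1--3 and Theorem 4]{Luo}. The same method is used for the sphere-constrained problem in \cite{ZSphere}. Later work treats other discretizations. These include an explicit scheme without multiplier terms, analyzed by expanding the Gram--Schmidt formulas term by term \cite{ZUnd}, Runge--Kutta and Adams schemes \cite{MiaoRK,MiaoAdams}, and a retraction-free scheme for elliptic problems \cite{ZZZhu}. We know of no other proof for the scheme of \cite{Luo}.

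In this paper we prove the main error estimate \cite[Theorem 5]{Luo}, under the same Lipschitz and growth assumptions, without first showing that the correction is $O(\tau^2)$. Write the equation of the directions as $V'=g(x,V)$, and let $\GS$ be the Gram--Schmidt map. Taylor's formula for $\GS$ shows that the scheme advances $V$ by an Euler step along $D\GS(V)g$, up to $O(\tau^2)$. The exact solution satisfies $V=\GS(V)$, so it also moves with velocity $D\GS(V)g$. The convergence argument for Euler's method then applies. We never expand an inner product of numerical directions, and we never compute $D\GS$.

The tools are classical. Order-preserving reorthonormalization for matrix differential equations is studied by Dieci, Russell and Van Vleck \cite{DRV} and by Higham \cite{Higham}; see also \cite[Section IV.4]{HLW}. The Gram--Schmidt map is a standard retraction onto the Stiefel manifold \cite[Section 4.1]{AMS}, and an Euler step followed by a retraction is known to have second-order local error (see, e.g., \cite[Section 3]{SCK}). These results concern a step that is completed before it is retracted, whereas in \cite{Luo} the two operations are interleaved. Our contribution is the observation that the interleaving is harmless. The new directions enter the predictor only through an orthogonal matrix, so the predictor moves by $O(\tau)$ whatever these directions are. This crude bound is enough to start the retraction argument.

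The paper is organized as follows. Section \ref{sec2} recalls the dynamics and the scheme and proves three elementary lemmas. Section \ref{sec3} proves the error estimate. Section \ref{sec4} deduces the bound for the correction, and Section \ref{sec5} contains concluding remarks. No result from the literature on HiSD is used in the proofs.

\section{HiSD and semi-implicit scheme}\label{sec2}
Let $E\in C^2(\mathbb R^d)$, $F=-\nabla E$ and $J=-\nabla^2E$. Fix $1\le k\le d$ and $\beta,\gamma,T>0$. We write $\|\cdot\|$ for the Euclidean norm and for induced operator norms. For a matrix $V=(v_1,\dots,v_k)\in\mathbb R^{d\times k}$ and a pair $y=(x,V)$ with $x\in\mathbb R^d$, set
$$|V|=\sum_{i=1}^k\|v_i\|,\qquad |y|=\|x\|+|V|,\qquad R_i(V)=I-2\sum_{j=1}^{i}v_jv_j^\top\quad(0\le i\le k).$$
The matrix $R_i(V)$ depends only on $v_1,\dots,v_i$, and it is orthogonal when these vectors are orthonormal. Let $\St=\{V:V^\top V=I\}$ be the Stiefel manifold. The index-$k$ saddle dynamics \cite{YinSISC} is
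\begin{equation}\label{hisd}
\left\{
\begin{aligned}
x'&=f(x,V):=\beta R_k(V)F(x),\\
v_i'&=g_i(x,V):=\gamma\big(R_{i-1}(V)-v_iv_i^\top\big)J(x)v_i,\quad 1\le i\le k,
\end{aligned}
\right.
\end{equation}
with $x(0)=x_0$ and $V(0)=V_0\in\St$. We put $g=(g_1,\dots,g_k)$ and adopt the hypothesis of \cite{Luo}.

\medskip
\noindent\textbf{Assumption A:} There are a matrix $\mathcal L$, a map $\mathcal N$ and a constant $L>0$ such that $F(x)=\mathcal Lx+\mathcal N(x)$, the maps $J$, $x\mapsto\mathcal Lx$ and $\mathcal N$ are $L$-Lipschitz on $\mathbb R^d$, and $\|\mathcal Lx\|,\|\mathcal N(x)\|\le L(1+\|x\|)$ for all $x$.
\medskip

Since $J$ is the derivative of the $2L$-Lipschitz map $F$, this gives
\begin{equation}\label{bounds}
\|\mathcal L\|\le L,\qquad \|J(x)\|\le 2L,\qquad \|F(x)\|\le 2L(1+\|x\|).
\end{equation}
The letter $Q$ stands for positive constants, not always the same, that depend only on $k,L,\beta,\gamma,T$ and $\|x_0\|$. A term is $O(\tau^p)$ if its norm is at most $Q\tau^p$.

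\subsection{Semi-implicit scheme}
Let $\tau=T/N$ and $t_n=n\tau$, and write $V_n=(v_{1,n},\dots,v_{k,n})$ and $\tilde V_n=(\tilde v_{1,n},\dots,\tilde v_{k,n})$. Step $n$ of the scheme of \cite{Luo} first solves
\begin{equation}\label{sx}
x_n=x_{n-1}+\tau\beta R_k(V_{n-1})\big(\mathcal Lx_n+\mathcal N(x_{n-1})\big),
\end{equation}
and then computes, for $i=1,\dots,k$ in turn,
\begin{align}
\tilde v_{i,n}&=v_{i,n-1}+\tau\gamma R_{i-1}(V_n)J(x_n)\tilde v_{i,n}-\tau\gamma v_{i,n-1}v_{i,n-1}^\top J(x_n)v_{i,n-1},\label{sv}\\
v_{i,n}&=\frac{z_{i,n}}{\|z_{i,n}\|},\qquad z_{i,n}=\tilde v_{i,n}-\sum_{j<i}(\tilde v_{i,n}^\top v_{j,n})v_{j,n}.\label{sg}
\end{align}
For $W=(w_1,\dots,w_k)$ with independent columns, define the Gram--Schmidt map $\GS(W)=(q_1,\dots,q_k)\in\St$ by
\begin{equation}\label{gs}
q_i=\frac{z_i}{\|z_i\|},\qquad z_i=w_i-\sum_{j<i}(w_i^\top q_j)q_j.
\end{equation}
Although \eqref{sv} and \eqref{sg} alternate, the $k$ equations \eqref{sg} together say exactly that $V_n=\GS(\tilde V_n)$.

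\subsection{Auxiliary estimates}
Define
$$K=\big\{(x,V):\ 1+\|x\|\le(1+\|x_0\|)e^{4\beta LT},\ V\in\St\big\}.$$
On $K$ the maps $f$ and $g$ are sums of products of bounded Lipschitz factors. They are therefore bounded and Lipschitz there, with constants $Q$.

The first lemma is known \cite{YinSISC,Z3}. For completeness we include the usual matrix argument (cf.\ \cite[Theorem 2.1]{ZZZhu}).

\begin{lemma}\label{lem1}
Under Assumption A, the solution $y(t)=(x(t),V(t))$ of \eqref{hisd} exists on $[0,T]$ and stays in $K$.
\end{lemma}
\begin{proof}
The right-hand side of \eqref{hisd} is locally Lipschitz, so there is a unique local solution. We have $V'=\gamma(JV-VB)$, where $B$ is upper triangular with $B_{ii}=v_i^\top Jv_i$ and $B_{ji}=2v_j^\top Jv_i$ for $j<i$. As $J$ is symmetric, $B+B^\top=2V^\top JV$. Hence $M=V^\top V-I$ solves the linear equation $M'=-\gamma(B^\top M+MB)$ with $M(0)=0$, and so $V(t)\in\St$. Then $\|x'\|\le2\beta L(1+\|x\|)$ by \eqref{bounds}. By Gronwall's inequality the solution remains in the compact set $K$ for $t\le T$, and thus exists on $[0,T]$.
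\end{proof}

The second lemma says that $\GS$ is smooth, uniformly near $\St$.

\begin{lemma}\label{lem2}
The map $\GS$ is defined and smooth on $\Omega=\{W:|W-U|<1/2\text{ for some }U\in\St\}$, and $\GS(U)=U$ for $U\in\St$. Its derivative $P(U):=D\GS(U)$ is bounded and Lipschitz on $\St$ with constants $Q$, and
\begin{equation}\label{taylor}
|\GS(W)-U-P(U)(W-U)|\le Q|W-U|^2\qquad\text{if }U\in\St,\ |W-U|<1/2.
\end{equation}
\end{lemma}
\begin{proof}
That $\GS$ fixes $\St$ is clear from \eqref{gs}. If $U\in\St$ and $|W-U|<1/2$, then
$$\|Wc\|\ge\|Uc\|-|W-U|\,\|c\|\ge\|c\|/2\qquad\text{for all }c\in\mathbb R^k.$$
So the columns of $W$ are independent. Each $z_i$ in \eqref{gs} has the form $Wc$ with $c_i=1$, whence $\|z_i\|\ge1/2$. Thus on $\Omega$ the map $\GS$ is composed of sums, inner products and scalar multiples of bounded arguments, and of the function $s\mapsto s^{-1/2}$ on $s\ge1/4$. The number of these operations depends only on $k$, and each has first and second derivatives bounded independently of $d$. By the chain rule, $D\GS$ and $D^2\GS$ are bounded on $\Omega$ in terms of $k$ alone.

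The segment from $U$ to $W$ lies in $\Omega$. Taylor's formula on it gives \eqref{taylor}, and the mean value inequality gives the Lipschitz bound for $P$ between points of $\St$ at distance less than $1/2$. For points farther apart, the Lipschitz bound follows from the boundedness of $P$.
\end{proof}

The third lemma shows that the scheme is solvable and that the predictor moves by $O(\tau)$.

\begin{lemma}\label{lem3}
Suppose that Assumption A holds and
\begin{equation}\label{step}
2\tau L(\beta+8k\gamma)\le1.
\end{equation}
Then \eqref{sx}--\eqref{sg} has a unique solution, and for $1\le n\le N$ we have $y_n:=(x_n,V_n)\in K$ and
$$\|x_n-x_{n-1}\|\le Q\tau,\qquad |\tilde V_n-V_{n-1}|\le8k\gamma L\tau<1/2.$$
\end{lemma}
\begin{proof}
Suppose that $V_{n-1}\in\St$. Equations \eqref{sx} and \eqref{sv} are equivalent to
\begin{align}
\big(I-\tau\beta R_k(V_{n-1})\mathcal L\big)(x_n-x_{n-1})&=\tau f(y_{n-1}),\label{ix}\\
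\big(I-\tau\gamma R_{i-1}(V_n)J(x_n)\big)(\tilde v_{i,n}-v_{i,n-1})&=\tau\gamma\big(R_{i-1}(V_n)-v_{i,n-1}v_{i,n-1}^\top\big)J(x_n)v_{i,n-1}.\label{iv}
\end{align}
The matrix $R_k(V_{n-1})$ is orthogonal, and so is $R_{i-1}(V_n)$ once $v_{1,n},\dots,v_{i-1,n}$ have been computed. By \eqref{bounds} and \eqref{step}, the matrices on the left then differ from $I$ by at most $1/2$ in norm, so they have inverses of norm at most $2$. This determines $x_n$ and $\tilde v_{i,n}$, with
$$\|x_n-x_{n-1}\|\le4\beta L\tau(1+\|x_{n-1}\|),\qquad\|\tilde v_{i,n}-v_{i,n-1}\|\le8\gamma L\tau.$$
The matrix $(\tilde v_{1,n},\dots,\tilde v_{i,n},v_{i+1,n-1},\dots,v_{k,n-1})$ is therefore within $8k\gamma L\tau<1/2$ of $V_{n-1}$. Its columns are independent by Lemma \ref{lem2}, so \eqref{sg} defines $v_{i,n}$. The step can thus be completed, and $V_n\in\St$. Finally, the first bound gives $1+\|x_n\|\le(1+4\beta L\tau)^n(1+\|x_0\|)$. Hence $y_n\in K$ and $\|x_n-x_{n-1}\|\le Q\tau$.
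\end{proof}

\section{Error estimates}\label{sec3}
We now prove \cite[Theorem 5]{Luo}. The exact and the numerical solutions are both compared with the vector field
$$\Phi(x,V):=\big(f(x,V),\,P(V)g(x,V)\big),$$
which is bounded and Lipschitz on $K$ because $f$, $g$ and $P$ are.

\begin{theorem}\label{main}
Under Assumption A and the step size condition \eqref{step}, the solution of the semi-implicit scheme \eqref{sx}--\eqref{sg} satisfies
$$\|x(t_n)-x_n\|+\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q\tau,\qquad1\le n\le N.$$
The constant $Q$ does not depend on $\tau$, $n$, $N$ or the dimension $d$.
\end{theorem}
\begin{proof}
\emph{The numerical solution.} Since $V_n=\GS(\tilde V_n)$, Lemma \ref{lem3} and \eqref{taylor} give
\begin{equation}\label{lin}
V_n-V_{n-1}=P(V_{n-1})(\tilde V_n-V_{n-1})+O(\tau^2).
\end{equation}
In particular $V_n-V_{n-1}=O(\tau)$. So $x_n$, $\tilde V_n$ and $V_n$ are within $O(\tau)$ of $x_{n-1}$, $V_{n-1}$ and $V_{n-1}$, respectively. On the right-hand sides of \eqref{sx} and \eqref{sv} they occur only in products of bounded Lipschitz factors, multiplied by $\tau$. Replacing them there by these old values costs $O(\tau^2)$ and yields
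\begin{equation}\label{pred}
x_n-x_{n-1}=\tau f(y_{n-1})+O(\tau^2),\qquad\tilde V_n-V_{n-1}=\tau g(y_{n-1})+O(\tau^2).
\end{equation}
Inserting the second relation in \eqref{lin}, we obtain
\begin{equation}\label{num}
y_n=y_{n-1}+\tau\Phi(y_{n-1})+O(\tau^2).
\end{equation}

\emph{The exact solution.} By Lemma \ref{lem1}, $V(t)=\GS(V(t))$. Differentiating this identity gives $V'=P(V)V'$, that is,
\begin{equation}\label{chain}
g(y(t))=P(V(t))\,g(y(t)).
\end{equation}
Hence $y'=\Phi(y)$. As $\Phi$ is bounded and Lipschitz on $K$, integration over $[t_{n-1},t_n]$ gives
\begin{equation}\label{exact}
y(t_n)=y(t_{n-1})+\tau\Phi(y(t_{n-1}))+O(\tau^2).
\end{equation}

\emph{The error.} Let $e_n=y(t_n)-y_n$, so that $e_0=0$ and $|e_n|$ is the quantity to be bounded. Subtracting \eqref{num} from \eqref{exact}, we get
$$|e_n|\le(1+Q\tau)|e_{n-1}|+Q\tau^2.$$
Therefore $|e_n|\le\big((1+Q\tau)^n-1\big)\tau\le(e^{QT}-1)\tau$, which completes the proof.
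\end{proof}

\section{Estimate of the Gram--Schmidt correction}\label{sec4}
In \cite{Luo} the error estimate is derived from a second-order bound for $V_n-\tilde V_n$. Here the implication runs the other way.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, $|V_n-\tilde V_n|\le Q\tau^2$ for $1\le n\le N$.
\end{corollary}
\begin{proof}
Let $h(x,V)=P(V)g(x,V)-g(x,V)$. By \eqref{lin} and \eqref{pred}, $V_n-\tilde V_n=\tau h(y_{n-1})+O(\tau^2)$. The map $h$ is Lipschitz on $K$ and vanishes at $y(t_{n-1})$ by \eqref{chain}. Hence $|h(y_{n-1})|\le Q|e_{n-1}|\le Q\tau$.
\end{proof}

\section{Concluding remarks}\label{sec5}
We have proved first-order accuracy of the semi-implicit scheme, under Assumption A and on a finite time interval, from two properties of the Gram--Schmidt map: it is smooth near the Stiefel manifold, and it is the identity on that manifold. The coupling between prediction and orthonormalization is handled by \eqref{lin} alone, which gives $V_n-V_{n-1}=O(\tau)$ before anything is known about the accuracy of the predictor. The symmetry of $J$ and the particular form of the multiplier terms matter only for the orthonormality of the exact solution in Lemma \ref{lem1}.

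The proof also covers the explicit scheme of \cite{Z3} under the same hypotheses. For that scheme \eqref{pred} holds with no remainders, the bounds of Lemma \ref{lem3} follow directly from \eqref{bounds}, and the rest is unchanged.

As in \cite{Luo}, the error constant may grow with $k$, $L$ and $T$. In particular, the result does not explain the large step sizes observed there for stiff problems. That would require an estimate that is uniform in $\|\mathcal L\|$, which we do not prove.

\end{document}
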